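\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\T}{\mathcal T}

\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{A One-Step Proof of the Distributed Composite-Coding Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composite coding is usually analyzed in two steps: a receiver first recovers composite messages and then extracts its own message from them. This paper proves Sadeghi's inner bound for distributed index coding over a finite deterministic multiple access channel (MAC) without the first step. Each receiver picks any message tuple that agrees with what it has observed. One union bound controls the error probability, and its exponent is the sum of the two constraints in the theorem. The only limit theorem used is the weak law of large numbers. As in Sadeghi's examples, the MAC constraints are evaluated under one input law shared by all receivers. An example shows that the bound is false without this convention.
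\end{abstract}

\section{Introduction}
In index coding, each receiver wants one message and already holds some of the others. Sadeghi \cite{sadeghi} studied the case where the messages are spread over several sources, which reach the receivers through a deterministic multiple access channel (MAC). The main result of that paper \cite[Theorem 2]{sadeghi} extends the \emph{composite-coding} inner bound of Arbabjolfaei et al.\ \cite{arbab} to this setting. The sources compress subsets of the messages into composite messages. One family of constraints lets a receiver recover composite messages from the channel output, and a second lets it recover its own message from them. Here we ask:
\begin{itemize}
\item Must a proof of the bound show that any composite message is recovered?
\end{itemize}
The answer is no, and leaving this step out gives a short, self-contained proof. It covers every finite deterministic MAC, every placement of the messages and every choice of decoding sets. The MAC hypothesis is worded informally in \cite{sadeghi}. We give it the meaning it has in the examples there, with one input law for all receivers (Section~\ref{sec:conditions}). Example~\ref{ex:and} shows that the law cannot be allowed to depend on the receiver.

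The argument in \cite{sadeghi} is an outline that rests on the MAC capacity region and on the dual index coding result of \cite{arbab}. The closest detailed proofs that we know are those of Li, Ong and Johnson \cite[Proposition 3]{li} and of Liu et al.\ \cite[Theorem 1]{liu}. Both treat the model of \cite{dic}, in which the MAC consists of orthogonal bit pipes, and both decode in two steps. Our proof differs from the two-step argument in three ways. Firstly, it needs no channel coding theorem. For a general MAC, the first step calls for a theorem that handles common messages, different side information at each receiver and non-unique decoding. We need only the probability that redrawing some codewords leaves the output unchanged, and this has an exact formula. Secondly, it needs no dual index coding theorem and no passage from one step to the next. Each receiver has one error event and one union bound. Finally, it uses no typical sets and no back-off of the rates, even on the boundary of the MAC region. Over bit pipes the two-step argument is already elementary, and the saving is just one of its two steps. The saving is larger for the general MAC of \cite{sadeghi}.

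The encoder is not new: it is the random binning of \cite{arbab,sadeghi} followed by Han's codebooks \cite{han}. Sorting wrong candidates by where they differ from the truth is the method of \cite{acly,adt}. Decoding without first recovering intermediate indices is familiar from noisy network coding \cite{nnc}, and a related idea appears in \cite{tuncel}. One decoding rule that serves all decoding sets appears in \cite{bandemer}. Our contribution is to use these ideas to reduce the distributed bound to a single count.

\section{Problem Formulation and Background}
There are $N$ independent messages, with $M_j$ uniform on $[1:\lceil 2^{nR_j}\rceil]$. Source $k\in[1:K]$ holds $M_{\T_k}$ and maps it to an input sequence $x_k^n$. The channel alphabets are finite, and at time $t$ all receivers observe $y_t=f(x_{1,t},\dots,x_{K,t})$. Receiver $j$ estimates $M_j$ from $y^n$ and $M_{\A_j}$, where $\A_j\subseteq[1:N]\setminus\{j\}$. The tuple $(R_1,\dots,R_N)$ is \emph{achievable} if, for some sequence of codes, the average probability that any receiver errs tends to zero. The capacity region is the closure of the set of achievable tuples. Logarithms are to base 2.

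Let $\Pc'$ be the family of nonempty sets $\J$ contained in some $\T_k$. A composite code uses a subfamily $\J^*\subseteq\Pc'$ and gives each $\J\in\J^*$ a composite message of rate $S_\J\ge0$. For $\Lc\subseteq[1:N]$ and $\F\subseteq\J^*$, write
\[
R(\Lc)=\sum_{i\in\Lc}R_i,\quad S(\F)=\sum_{\J\in\F}S_\J,\quad \F^c=\J^*\setminus\F .
\]
Given a \emph{decoding set} $\K_j\subseteq[1:N]$ with $j\in\K_j$, put
\[
\Nc_j(\Lc)=\{\J\in\J^*:\ \J\subseteq\K_j\cup\A_j,\ \J\cap\Lc\ne\emptyset\}.
\]
The region $\mathcal R(\K_j|\A_j)$ of \cite{arbab,sadeghi} is defined by
\begin{equation}\label{eq:dual}
R(\Lc)<S(\Nc_j(\Lc))\quad\text{for all }\emptyset\ne\Lc\subseteq\K_j\setminus\A_j .
\end{equation}

We recall two known results for context. Neither is used in our proof.

\subsection{Centralized Index Coding}
Here a single source holds every message and sends one noiseless bit per channel use.

\begin{Theorem}[Centralized Composite-Coding Inner Bound \cite{arbab}]\label{th:central}
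A rate tuple is achievable if there are composite rates $S_\J$ and decoding sets $\K_j$ such that, for every $j$, \eqref{eq:dual} holds and $\sum_{\J\not\subseteq\A_j}S_\J\le1$.
\end{Theorem}

\subsection{The MAC Capacity Region}
Composite message $\J$ is available to every source with $\J\subseteq\T_k$, so the MAC has common messages. An \emph{input law} consists of a distribution $p(q)\prod_{\J\in\J^*}p(u_\J|q)$ and maps $g_k$ giving
\[
X_k=g_k\big(Q,(U_\J:\J\in\J^*,\ \J\subseteq\T_k)\big).
\]
The variables $Q$ and $U_\J$ may be discrete or real vectors. With $Y=f(X_1,\dots,X_K)$, set
\[
\rho(\F)=H(Y|Q,U_{\F^c})=I(U_\F;Y|Q,U_{\F^c}).
\]
Note that $\rho(\emptyset)=0$. By Han's theorem \cite{han}, the capacity region $\M$ of this MAC is the closure of the set of tuples $(S_\J)$ that satisfy $S(\F)\le\rho(\F)$ for all $\F\subseteq\J^*$ under some input law.

\subsection{The MAC Constraints of the Distributed Bound}\label{sec:conditions}
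The distributed bound imposes only some of the inequalities that describe $\M$. Call $\F\subseteq\J^*$ \emph{relevant to receiver $j$} if no member of $\F$ is contained in $\A_j$ and some member meets $\K_j$. The constraint is
\begin{equation}\label{eq:mac}
S(\F)\le\rho(\F)\quad\text{for all $\F$ relevant to receiver $j$}.
\end{equation}

In \cite{sadeghi}, one takes each subfamily of $\J^*$ with a member meeting $\K_j$, discards the members known to receiver $j$, and asks that the remaining sum of rates ``belong to'' $\M$. Examples 4--6 there show what is meant: the sum obeys the MAC inequality for those members, under a fixed input distribution. This implies \eqref{eq:mac}, and we allow any input law. We also correct two misprints. The summand in \cite[Eq.~(14)]{sadeghi} should be $S_{\J'}$, and $\J\subsetneq\A_j$ in the theorem should be $\J\not\subseteq\A_j$, both as in \cite{arbab}.

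\section{The Achievable Rate Region in One Step}
We first describe the code and then state and prove the bound. Fix $\J^*$, the rates $S_\J$ and an input law.

\emph{Tables.} Draw $Q^n$ i.i.d.\ from $p(q)$. For each $\J\in\J^*$, draw two tables, with all entries independent given $Q^n$:
\begin{itemize}
\item a bin $h_\J(m_\J)$, uniform on $[1:\lceil2^{nS_\J}\rceil]$, for each value $m_\J$ of the messages in $\J$;
\item a codeword $U_\J^n(v_\J)\sim\prod_tp(u_{\J,t}|Q_t)$ for each bin $v_\J$.
\end{itemize}
The tables and $Q^n$ are known to everyone. Write $h(m)=(h_\J(m_\J))_{\J\in\J^*}$.

\emph{Encoding.} A tuple of bins $v=(v_\J)$ selects one codeword for each $\J$. Applying the maps $g_k$ and then $f$ letter by letter gives inputs $x_k^n(v)$ and an output $y^n(v)$. When the message tuple is $m$, source $k$ sends $x_k^n(h(m))$, which depends on $m$ only through $m_{\T_k}$.

\emph{Decoding.} On observing $Y^n$, receiver $j$ takes the first tuple $\hat m$, in some fixed order, with
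\[
\hat m_{\A_j}=m_{\A_j}\quad\text{and}\quad y^n(h(\hat m))=Y^n ,
\]
and outputs $\hat m_j$. Such a tuple exists, since $m$ is one. The rule makes no reference to $\K_j$.

\begin{Theorem}[Distributed Composite-Coding Inner Bound \cite{sadeghi}]\label{th:main}
Consider a finite deterministic MAC. Fix $\J^*\subseteq\Pc'$, composite rates $(S_\J)_{\J\in\J^*}$ and one input law. If every receiver $j$ has a decoding set $\K_j$ for which \eqref{eq:dual} and \eqref{eq:mac} hold, then $(R_1,\dots,R_N)$ is achievable.
\end{Theorem}

The idea is to let the messages and the bins of a wrong candidate vary separately. The candidate then faces one test in each kind of table, and the two tests are independent.

\begin{proof}
Fix a receiver $j$ and the sent tuple $m$. Put $W=h(m)$ and $U_\J^n=U_\J^n(W_\J)$, and condition on
\[
\Omega=\big(W,\,Q^n,\,(U_\J^n)_{\J\in\J^*}\big),
\]
which determines $Y^n$. The bins are independent of $Q^n$ and the codewords. Hence the letters $(Q_t,U_{\J^*,t},Y_t)$ are i.i.d.\ according to the input law. Also, given $\Omega$, the table entries not used by $m$ are still independent, with the distributions from which they were drawn.

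A \emph{rival of type $(\Lc,\F)$} is a pair $(m',v)$ of a message tuple and a bin tuple such that
\begin{itemize}
\item $m'$ differs from $m$ exactly on $\Lc$, where $j\in\Lc\subseteq\K_j\setminus\A_j$;
\item $v$ differs from $W$ exactly on $\F$, where $\F$ is empty or relevant to receiver $j$.
\end{itemize}
The rival \emph{passes} if
\begin{equation}\label{eq:tests}
h_\J(m'_\J)=v_\J\ \ \forall\J\in\Nc_j(\Lc)\quad\text{and}\quad y^n(v)=Y^n .
\end{equation}

\emph{If receiver $j$ errs, some rival passes.} Let $m'$ equal the decoder's tuple $\hat m$ on $\K_j$ and equal $m$ elsewhere. Then $m'$ agrees with $\hat m$ on $\K_j\cup\A_j$, so $h(m')$ agrees with $h(\hat m)$ on $\Nc_j(\Lc)$. Moreover, $h(\hat m)$ agrees with $W$ at every $\J\subseteq\A_j$. If it differs from $W$ at some $\J$ that meets $\K_j$, then $(m',h(\hat m))$ is a rival and passes. Otherwise $(m',W)$ passes, because every member of $\Nc_j(\Lc)$ meets $\K_j$.

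\emph{It is unlikely that any rival passes.} Since $\lceil a\rceil-1\le a$, there are at most $2^{n(R(\Lc)+S(\F))}$ rivals of type $(\Lc,\F)$. Fix one. For $\J\in\Nc_j(\Lc)$ we have $m'_\J\ne m_\J$, so the first test in \eqref{eq:tests} reads only unused entries of the bin tables. It succeeds with probability at most $2^{-nS(\Nc_j(\Lc))}$. The second test keeps the sent codewords on $\F^c$ and takes unused ones on $\F$. It succeeds, independently of the first, with probability exactly
\[
\pi_\F=\prod_{t=1}^n p(Y_t|Q_t,U_{\F^c,t}).
\]
By the union bound, $\Pr(\hat m_j\ne m_j\,|\,\Omega)$ is at most
\begin{equation}\label{eq:union}
Z_n=\sum_{(\Lc,\F)}2^{n[R(\Lc)-S(\Nc_j(\Lc))+S(\F)]}\,\pi_\F .
\end{equation}

Now $-\log\pi_\F$ is a sum of $n$ i.i.d.\ nonnegative terms with finite mean $\rho(\F)$. By the weak law of large numbers, $\frac1n\log$ of the $(\Lc,\F)$ term of \eqref{eq:union} converges in probability to
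\begin{equation}\label{eq:exponent}
\underbrace{R(\Lc)-S(\Nc_j(\Lc))}_{<0\text{ by \eqref{eq:dual}}}\;+\underbrace{S(\F)-\rho(\F)}_{\le0\text{ by \eqref{eq:mac}, or }\F=\emptyset}<\;0 .
\end{equation}
The number of types does not depend on $n$, so $Z_n\to0$ in probability. The error probability of receiver $j$, averaged over the tables, is therefore at most $\mathsf E\min\{1,Z_n\}$, which tends to zero and does not depend on $m$. Sum over $j$ and average over $m$. For each $n$, some choice of $Q^n$ and the tables does at least as well as the average.
\end{proof}

\section{Examples and Insights}
The first example recovers the constraints used in earlier work. The second explains why the input law must be shared.

\begin{Example}\label{ex:product}
Fix a product distribution $\prod_kp(x_k)$. Let $Q=(Q^{(k)})_k$ and $U_\J=(U_\J^{(k)})_k$ have independent coordinates, uniform on $[0,1)$, and put
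\[
X_k=\phi_k\Big(\Big(Q^{(k)}+\sum_{\J\in\J^*:\,\J\subseteq\T_k}U_\J^{(k)}\Big)\bmod 1\Big),
\]
where $\phi_k$ carries the uniform distribution to $p(x_k)$. Let $\G$ be the set of sources $k$ such that $\T_k$ contains a member of $\F$. Given $Q$ and $U_{\F^c}$, the inputs outside $\G$ are fixed, and those in $\G$ are independent with distributions $p(x_k)$. Hence
\[
\rho(\F)=H(Y|X_k,\ k\notin\G).
\]
For the real sum of uniform binary inputs, this equals $1$, $1.5$ and about $1.81$ when $|\G|=1,2,3$. These are the MAC bounds in the examples of \cite{sadeghi}. For one source with $Y=X_1$ a uniform bit, $\rho(\F)=1$ for nonempty $\F$, and Theorem~\ref{th:central} follows. For bit pipes of integer capacities $C_k$ with uniform inputs, $\rho(\F)=\sum_{k\in\G}C_k$, which gives \cite[Corollary 1]{liu} for such capacities.
\end{Example}

\begin{Example}\label{ex:and}
Take the binary multiplying channel $y=x_1x_2$, known from two-way communication \cite{shannon}. Let $N=K=2$, $\T_k=\{k\}$, $\A_1=\{2\}$, $\A_2=\{1\}$, $\K_j=\{j\}$ and $S_{\{1\}}=S_{\{2\}}=1$. The only family relevant to receiver 1 is $\{\{1\}\}$, and it satisfies \eqref{eq:mac} when $X_1=U_{\{1\}}$ is uniform and $X_2=1$. The symmetric choice works for receiver 2. If each receiver could use its own input law, all pairs with $R_1,R_2<1$ would thus be declared achievable.

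In any code, however, $X_{1,t}$ and $X_{2,t}$ are independent bits, with means $a_t$ and $b_t$, say. Writing $H_2$ for the binary entropy function, Fano's inequality gives
\[
nR_1-o(n)\le H(Y^n|M_2)\le\sum_tH(Y_t|X_{2,t})=\sum_tb_tH_2(a_t),
\]
and symmetrically for $R_2$. Therefore
\[
R_1+R_2\le\max_{a,b\in[0,1]}\big(bH_2(a)+aH_2(b)\big)<2 .
\]
The last inequality holds because $bH_2(a)=1$ forces $b=1$, and then $aH_2(b)=0$.
\end{Example}

The next two remarks treat other ways of reading the hypotheses of \cite{sadeghi}.

\begin{Remark}
Taking closures causes no loss. Suppose $(S_\J)$ is only a limit of tuples, each of which satisfies \eqref{eq:mac} for all $j$ under some shared law. Since \eqref{eq:dual} is strict, it also holds for one of these tuples, and Theorem~\ref{th:main} applies. Suppose next that \eqref{eq:dual} holds only with $\le$. Multiply all message rates by $1-\epsilon$. A receiver with $R_j=0$ cannot err. For any other receiver, the inequalities with $j\in\Lc$ become strict, and the proof uses no others. So the original tuple lies in the capacity region.
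\end{Remark}

\begin{Remark}
One may replace \eqref{eq:mac} by an operational hypothesis. Suppose that a single sequence of MAC codes lets every receiver $j$ recover all $W_\J$ with $\J\cap\K_j\neq\emptyset$ from $Y^n$ and $(W_\J)_{\J\subseteq\A_j}$, with vanishing error when $W$ is uniform. Send $W=h(m)$ with these codes; it is uniform over the choice of the bin tables. Let receiver $j$ pick a tuple that matches its side information and the recovered bins. If these bins are correct and it errs, a rival with $\F=\emptyset$ passes. The corresponding terms of \eqref{eq:union} vanish by \eqref{eq:dual}, so the rates are again achievable.
\end{Remark}

Finally, noise changes only the second test in the proof.

\begin{Remark}
Let receiver $j$ observe its own output $Y$ of a finite memoryless channel, and use $\rho(\F)=I(U_\F;Y|Q,U_{\F^c})$ in its constraints \eqref{eq:mac}. Let it pick a most likely tuple among those that match its side information. Add $Y^n$ to $\Omega$, and replace the second test in \eqref{eq:tests} by the requirement that $Y^n$ be at least as likely under $v$ as under $W$. Both $v=W$ and $v=h(\hat m)$ meet this requirement. By Markov's inequality for the likelihood ratio, as in \cite{gallager}, a fixed rival meets it with probability at most
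\[
\prod_{t=1}^n\frac{p(Y_t|Q_t,U_{\F^c,t})}{p(Y_t|Q_t,U_{\J^*,t})}.
\]
With this in place of $\pi_\F$, both \eqref{eq:union} and \eqref{eq:exponent} stand as written. Theorem~\ref{th:main} therefore holds for such channels too, again under one shared input law.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{sadeghi} P.~Sadeghi, ``Transmission and scheduling aspects of distributed storage and their connections with index coding,'' arXiv:1512.05857, 2015.

\bibitem{arbab} F.~Arbabjolfaei, B.~Bandemer, Y.-H. Kim, E.~\c{S}a\c{s}o\u{g}lu, and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE ISIT}, 2013, pp. 962--966.

\bibitem{li} M.~Li, L.~Ong, and S.~J. Johnson, ``Cooperative multi-sender index coding,'' arXiv:1701.03877, 2017.

\bibitem{liu} Y.~Liu, P.~Sadeghi, F.~Arbabjolfaei, and Y.-H. Kim, ``Capacity theorems for distributed index coding,'' arXiv:1801.09063, 2018.

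\bibitem{dic} P.~Sadeghi, F.~Arbabjolfaei, and Y.-H. Kim, ``Distributed index coding,'' in \emph{Proc. IEEE ITW}, 2016, arXiv:1604.03204.

\bibitem{han} T.~S. Han, ``The capacity region of general multiple-access channel with certain correlated sources,'' \emph{Inf. Control}, vol.~40, no.~1, pp. 37--60, 1979.

\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp. 1204--1216, 2000.

\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{nnc} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{tuncel} E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

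\bibitem{bandemer} B.~Bandemer, A.~El~Gamal, and Y.-H. Kim, ``Simultaneous nonunique decoding is rate-optimal,'' in \emph{Proc. 50th Allerton Conf.}, 2012.

\bibitem{shannon} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp. 611--644.

\bibitem{gallager} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp. 3--18, 1965.
\end{thebibliography}

\end{document}
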